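# Uniqueness, Cycles and Convergence for a System of Mixed Variational Inequalities with a Gradient Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether uniqueness of the solution of a two-step system of mixed variational inequalities forces the associated iteration to converge. Both steps use the gradient of one smooth strongly convex function. For the unconstrained system and every $m\ge3$, we find the optimal dimension-free range of steps in which uniqueness up to given parameters excludes cycles of length $m$. In infinite dimensions, uniqueness is replaced by well-posedness. In particular, if gradient descent in finite dimensions has period three at step $t$, then it has period two at some step smaller than $6t$, and $6$ is optimal. We also derive convergence from uniqueness for unconstrained problems and, in finite dimensions, for even data. An example on an orthant shows that the implication fails for general constraints.

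*Keywords:* System of mixed variational inequalities, Mann iteration with errors, gradient descent, periodic orbit, Coppel's theorem

*2020 Mathematics Subject Classification:* 49J40, 47J25, 37C25

## 1. Introduction and Preliminaries

Systems of variational inequalities are usually treated by turning them into fixed point problems for contractions. One estimate then gives both the uniqueness of the solution and the convergence of an algorithm. This leaves open how the two properties are related when the estimate is not available.

Verma [15] introduced a system of two variational inequalities with parameters $\rho,\gamma>0$, and Kim and Kim [10] extended it to mixed inequalities. For $k$-strongly monotone and $s$-Lipschitz operators, they proved uniqueness and the convergence of Mann iterations with errors when $\rho,\gamma<2k/s^2$. For gradients the classical range is $\rho,\gamma<2/s$. Finer estimates for forward-backward mappings are given in [6], [13]. All these conditions are expressed through the constants of a class of operators.

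On a compact interval, no such constants are needed. Coppel [4] proved that all orbits of a continuous self-map converge if and only if it has no orbit of period two. By Sharkovskii's theorem [14], every longer period forces period two. For gradient descent, Chen and Bruna [2] studied orbits of period two beyond the threshold of local stability, and Meng, Orvieto, Cao and De Sa [12] found stable cycles below that threshold. We know of no earlier result by which a longer cycle of gradient descent in arbitrary dimension forces period two at a controlled step.

In this paper we prove such a result, with the best constants, and we use the same method to pass from uniqueness to convergence.

Let $H$ be a real Hilbert space and $\varphi:H\to\mathbb R\cup\{+\infty\}$ a proper convex lower semicontinuous function. Let $f:H\to\mathbb R$ have a $k$-strongly monotone and $s$-Lipschitz gradient $T=\nabla f$, where $k>0$. We study the following case of the system in [10].

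Find $x^*,y^*\in H$ such that
$$
\begin{cases}
\langle \rho Ty^*+x^*-y^*,x-x^*\rangle\ge\rho\varphi(x^*)-\rho\varphi(x),&\forall x\in H,\\
\langle \gamma Tx^*+y^*-x^*,x-y^*\rangle\ge\gamma\varphi(y^*)-\gamma\varphi(x),&\forall x\in H.
\end{cases}\tag{1}
$$
Put $G_t=(I+t\partial\varphi)^{-1}(I-tT)$. Then (1) means that $x^*=G_\rho y^*$ and $y^*=G_\gamma x^*$. If $\bar x$ minimizes $f+\varphi$, then $(\bar x,\bar x)$ is a solution for all $\rho,\gamma$. It is the only solution with $x^*=y^*$.

Two special cases will be used.

(I) If $\varphi=0$, then (1) becomes the unconstrained system
$$
x^*-y^*=\gamma Tx^*=-\rho Ty^*.\tag{2}
$$
Its analogue with $m$ steps $t_1,\dots,t_m>0$ is
$$
z_{i+1}=z_i-t_iTz_i,\qquad i\in\mathbb Z/m\mathbb Z.\tag{3}
$$

(II) If $\rho=\gamma=t$, then the solutions of (1) with $x^*\ne y^*$ are the orbits of period two of $G_t$. By period we always mean least period.

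The relation between (2) and (3) is governed by the number
$$
\tau_m=\tau_m(\rho,\gamma)=\frac1{m(m-1)}\max_{1\le j\le m-1}\min\{j\rho,\,(m-j)\gamma\}.\tag{4}
$$
In Section 2 we show that well-posedness of (2) up to $(\rho,\gamma)$ gives uniqueness for (3) with steps up to $\tau_m$. For every $m\ge3$ and all $\rho,\gamma$, no larger number works in all finite dimensions. Section 3 contains the convergence theorems.

We need one definition and four lemmas.

**Definition 1.1.** Problem (1) is *well posed at* $(\rho,\gamma)$ if $x_n-y_n\to0$ for all bounded sequences $\{x_n\},\{y_n\}$ such that
$$
x_n-G_\rho y_n\to0,\qquad y_n-G_\gamma x_n\to0.
$$

Well-posedness implies uniqueness. If $\dim H<\infty$, the two are equivalent by compactness.

Whenever $\varphi=0$, we normalize $\bar x=0$ and $f(0)=0$.

**Lemma 1.2 (see [1]).** *With this normalization, the conjugate $f^*$ has the Lipschitz gradient $T^{-1}$, and*
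$$
f(x)\ge\frac k2\|x\|^2,\qquad 0\le f^*(p)\le\frac{\|p\|^2}{2k},\qquad f(x)+f^*(Tx)=\langle x,Tx\rangle .
$$

**Lemma 1.3 ([5]).** *If $\Theta:H\to\mathbb R$ is of class $C^1$ and bounded below, then there is a sequence $\{w_n\}$ with $\Theta(w_n)\to\inf\Theta$ and $\nabla\Theta(w_n)\to0$.*

**Lemma 1.4 ([11]).** *Let $a_n,b_n,c_n\ge0$ and $\lambda_n\in[0,1]$ satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+c_n$. If $\sum\lambda_n=\infty$, $b_n\to0$ and $\sum c_n<\infty$, then $a_n\to0$.*

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put
$$
d_i=e_i-\frac1m(1,\dots,1),\qquad c=\frac{m-1}{2m}.
$$
The $d_i$ are the vertices of a regular simplex, and $\|d_i\|^2=2c$.

**Lemma 1.5.** *Let $m\ge2$ and $\rho,\gamma,\varepsilon>0$. There is $C_\varepsilon>0$ such that*
$$
\Big\|\sum_i\alpha_id_i\Big\|^2\le(2c\tau_m+\varepsilon)\sum_i(\alpha_i+\beta_i)+C_\varepsilon\Big\|\sum_i(\alpha_i+\beta_i)d_i\Big\|^2\tag{5}
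$$
*whenever $\alpha_i,\beta_i\ge0$, $\sum\alpha_i\le\gamma$ and $\sum\beta_i\le\rho$.*

**Proof.** Suppose first that the last norm vanishes. Then $\alpha_i+\beta_i=\lambda$ is independent of $i$, and we may assume $\lambda>0$. Write $\sum\alpha_i=\lambda(j+\eta)$ with $j\in\{0,\dots,m-1\}$ and $\eta\in[0,1]$. Exchanging $(\alpha,\gamma)$ with $(\beta,\rho)$ preserves both sides of (5) and replaces $(j,\eta)$ by $(m-1-j,1-\eta)$. So we may assume $(m-1)\eta\le j$.

Since $0\le\alpha_i\le\lambda$, we have $\sum\alpha_i^2\le\lambda^2(j+\eta^2)$. Moreover $\lambda j\le\gamma$ and $\lambda(m-j-\eta)\le\rho$. Hence
$$
\begin{aligned}
m\Big\|\sum\alpha_id_i\Big\|^2&\le\lambda^2\big[m(j+\eta^2)-(j+\eta)^2\big]\\
&=\lambda^2\big[j(m-j-\eta)+\eta((m-1)\eta-j)\big]\\
&\le\lambda\min\{j\rho,(m-j)\gamma\}\le\lambda m(m-1)\tau_m .
\end{aligned}
$$
This is (5) with $\varepsilon=0$.

In the general case, (5) holds if $\sum(\alpha_i+\beta_i)\le\varepsilon$, because $\|d_i\|\le1$. Consider the compact set of admissible $(\alpha,\beta)$ for which $\sum(\alpha_i+\beta_i)\ge\varepsilon$ and the left side of (5) is at least the first term on the right. By the first part, the last norm does not vanish on this set. It is therefore bounded away from zero there, and a large $C_\varepsilon$ gives (5). □

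## 2. Uniqueness and Cycles

In this section $\varphi=0$, except in Example 2.6. We first express well-posedness by an inequality for $f^*$. The functional used is a discrete form of the dual action of Clarke and Ekeland [3].

**Lemma 2.1.** *If (2) is well posed at $(\lambda\rho,\lambda\gamma)$ for every $\lambda\in(0,1)$, then*
$$
\gamma f^*(w/\gamma)+\rho f^*(-w/\rho)\ge\tfrac12\|w\|^2,\qquad\forall w\in H.\tag{6}
$$

**Proof.** Suppose that (6) fails. For small $\varepsilon>0$, the coercive function
$$
\Theta(w)=\gamma f^*(w/\gamma)+\rho f^*(-w/\rho)-\tfrac12\|w\|^2+\tfrac\varepsilon4\|w\|^4
$$
has a finite negative infimum. Take $\{w_n\}$ from Lemma 1.3. Since $\Theta(0)=0$, we may assume $\|w_n\|\to R\in(0,\infty)$. Put
$$
x_n=T^{-1}(w_n/\gamma),\qquad y_n=T^{-1}(-w_n/\rho),\qquad\lambda=1-\varepsilon R^2<1 .
$$
These sequences are bounded, and $\nabla\Theta(w_n)\to0$ gives $x_n-y_n-\lambda w_n\to0$. Furthermore,
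$$
\langle x_n-y_n,w_n\rangle=\gamma\langle x_n,Tx_n\rangle+\rho\langle y_n,Ty_n\rangle\ge\frac{k}{\gamma s^2}\|w_n\|^2,
$$
so $\lambda>0$. As $w_n=\gamma Tx_n=-\rho Ty_n$, we obtain
$$
x_n-G_{\lambda\rho}y_n\to0,\qquad y_n-G_{\lambda\gamma}x_n\to0,\qquad\|x_n-y_n\|\to\lambda R>0.
$$
This contradicts well-posedness. □

**Theorem 2.2.** *Let (2) be well posed at $(\lambda\rho,\lambda\gamma)$ for every $\lambda\in(0,1)$. If $m\ge2$ and $0<t_i\le\tau_m(\rho,\gamma)$ for all $i$, then the only solution of (3) is $z_1=\dots=z_m=\bar x$.*

**Proof.** Suppose that there is another solution. Put $q_i=t_iTz_i$ and $D=\sum\|q_i\|^2$. Then $\sum q_i=0$. Summing the identities $\|z_{i+1}\|^2=\|z_i-q_i\|^2$ gives $\sum\langle z_i,q_i\rangle=D/2$. By Lemma 1.2,
$$
\sum_it_if^*(Tz_i)=\frac D2-\sum_it_if(z_i)<\frac D2.\tag{7}
$$

Let $j$ attain the maximum in (4), and put $\kappa=\dfrac{m(m-1)}{j(m-j)}$. Since $\sum_{i\ne l}\langle q_i,q_l\rangle=-D$, the average of $\|\sum_{i\in M}q_i\|^2$ over all sets $M$ of $j$ indices is
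$$
\frac jmD-\frac{j(j-1)}{m(m-1)}D=\frac D\kappa .
$$
Choose $M$ for which the value is at least this average, and let
$$
w=\kappa\sum_{i\in M}q_i=-\kappa\sum_{i\notin M}q_i .
$$
Then $\|w\|^2\ge\kappa D$. By (4),
$$
\kappa\sum_{i\in M}t_i\le\kappa j\tau_m\le\gamma,\qquad\kappa\sum_{i\notin M}t_i\le\kappa(m-j)\tau_m\le\rho .
$$
Thus $w/\gamma$ and $-w/\rho$ are convex combinations of $0$ and the points $Tz_i$. Since $f^*$ is convex and $f^*(0)=0$, (7) gives
$$
\gamma f^*(w/\gamma)+\rho f^*(-w/\rho)\le\kappa\sum_it_if^*(Tz_i)<\frac{\kappa D}2\le\frac12\|w\|^2 .
$$
This contradicts Lemma 2.1. □

We now construct the functions which show that $\tau_m$ is optimal. Prescribing a symmetric cycle and then interpolating a convex function is a familiar device; see [9]. Here we must also exclude every nontrivial solution of (2). For this purpose we join the prescribed gradients to the origin by spirals. The rotation along the spirals will contribute to a cycle of length $m\ge3$, but will cancel on a cycle of length two.

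Fix $m\ge3$ and $\theta\in(0,1)$, and let $h\in(0,1)$ be small. Constants in $O(\cdot)$ do not depend on $h$.

Let $E=\operatorname{span}\{d_i\}$, let $Z$ be the cyclic shift $Zd_i=d_{i+1}$, and put $N=3(Z^{-1}-Z)$. The operator $N$ is skew-symmetric on $E$.

The function $\Delta(\sigma)=\max\{1-|\sigma|/h,0\}$ has, on $[-1/h,1/h]$, a uniformly convergent cosine series with nonnegative coefficients. Truncating and normalizing it, we get a finite sum $r(\sigma)=\sum c_l\cos(\omega_l\sigma)$ with $c_l\ge0$, $\sum c_l=1$ and
$$
|r(\sigma)-\Delta(\sigma)|\le h\qquad(|\sigma|\le1/h).\tag{8}
$$
Let $F$ be an orthogonal sum of planes, and let $V(\sigma)$ rotate the $l$-th plane by the angle $\omega_l\sigma$. Choose $e\in F$ whose $l$-th component has norm $\sqrt{c_l}$. Then $\|e\|=1$ and $\langle V(\sigma)e,e\rangle=r(\sigma)$.

Put $H=E\otimes F$ and identify $E$ with $E\otimes e$. The orthogonal group $\exp(\sigma N)\otimes V(\sigma)$ equals $\exp(\sigma\Omega)$ for a skew-symmetric operator $\Omega$. Define
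$$
a_i(\sigma)=\mathrm e^{-\sigma}\exp(\sigma\Omega)d_i,\qquad\Gamma=\{0\}\cup\{a_i(\sigma):1\le i\le m,\ \sigma\ge0\}.
$$
The set $\Gamma$ is compact. For $p\in\operatorname{conv}\Gamma$, let
$$
g(p)=\min\Big\{\frac\theta2\sum_l\lambda_l\|p_l\|^2:\ p=\sum_l\lambda_lp_l,\ p_l\in\Gamma,\ \lambda_l\ge0,\ \sum_l\lambda_l=1\Big\},
$$
where the sums are finite, and let $g=+\infty$ elsewhere. By Carathéodory's theorem the minimum is attained, and $g$ is convex and lower semicontinuous. Also $g(p)\ge\theta\|p\|^2/2$, with equality on $\Gamma$. Finally, put
$$
f(x)=\frac h2\|x\|^2+\max_p\Big\{\langle x,p\rangle-g(p)-\frac h2\|p\|^2\Big\}.\tag{9}
$$
The maximizer $p(x)$ is characterized by $x-hp(x)\in\partial g(p(x))$, and $Tx=hx+p(x)$. Thus $T$ is $h$-strongly monotone and $(h+1/h)$-Lipschitz, and $T0=0$.

**Lemma 2.3.** *Let $f$ be given by (9).*

(i) *For all sufficiently small $h$, the mapping $I-T$ has an orbit of period $m$.*

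(ii) *If $(x,y)$ solves (2) with any parameters $\rho',\gamma'>0$, then*
$$
\|x-y\|^2\ge\gamma'\big[2g(p(x))+h\|x\|^2\big]+\rho'\big[2g(p(y))+h\|y\|^2\big].\tag{10}
$$

**Proof.** (i) The operator $I-Z$ is invertible on $E$. The vector $z_i^0=(I-Z)^{-1}d_i$ has the coordinates
$$
\langle z_i^0,d_{i+l}\rangle=c-\frac lm,\qquad l=0,\dots,m-1 .
$$
In particular, $\langle z_i^0,Nd_i\rangle=-3(m-2)/m\le-1$. Put
$$
z_i=((1-h)I-Z)^{-1}d_i,\qquad u_i=z_i-hd_i .
$$
The $z_i$ are distinct, $z_{i+1}=(1-h)z_i-d_i$, and $u_i=z_i^0+O(h)$.

It suffices to prove $u_i\in\partial g(d_i)$, for then $Tz_i=hz_i+d_i$. This holds if $d_i$ maximizes $\langle u_i,\cdot\rangle-\theta\|\cdot\|^2/2$ on $\Gamma$. The value of this function at $a_j(\sigma)$ is
$$
\psi_j(\sigma)=\mathrm e^{-\sigma}r(\sigma)\langle u_i,\exp(\sigma N)d_j\rangle-\theta c\,\mathrm e^{-2\sigma}.
$$
We have $\psi_i(0)=(1-\theta)c+O(h)$, which exceeds the value at the origin. Three cases remain.

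If $\sigma\ge h$, then $|\mathrm e^{-\sigma}r(\sigma)|\le h$, by (8) and $\mathrm e^{-1/h}\le h$. So $\psi_j(\sigma)\le O(h)<\psi_i(0)$.

If $\sigma\le h$ and $j\ne i$, we use $-h\le r(\sigma)\le1$, $\langle z_i^0,d_j\rangle\le c-1/m$ and $c-1/m\ge0$. They give
$$
\psi_j(\sigma)\le(1-\theta)c-\frac1m+O(h)<\psi_i(0).
$$

If $\sigma\le h$ and $j=i$, the inner product in $\psi_i$ is positive. Hence
$$
\psi_i(\sigma)\le\mathrm e^{-\sigma}\langle u_i,\exp(\sigma N)d_i\rangle-\theta c\,\mathrm e^{-2\sigma},
$$
with equality at $\sigma=0$. On $[0,h]$ the derivative of the right side is at most $-c-1+2\theta c+O(h)<0$. Thus $\psi_i(\sigma)\le\psi_i(0)$, and (i) follows.

(ii) For $\sigma\ge0$ the mapping $\mathrm e^{-\sigma}\exp(\sigma\Omega)$ sends $\Gamma$ into itself. Therefore
$$
g(\mathrm e^{-\sigma}\exp(\sigma\Omega)p)\le\mathrm e^{-2\sigma}g(p).
$$
If $u\in\partial g(p)$, we apply the subgradient inequality, divide by $\sigma$ and let $\sigma\downarrow0$. This gives $\langle u,(I-\Omega)p\rangle\ge2g(p)$. Take $p=p(x)$ and $u=x-hp(x)$. Since $\Omega$ is skew-symmetric, we obtain
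$$
\langle x,(I-\Omega)Tx\rangle\ge2g(p(x))+h\|x\|^2,\qquad\forall x\in H.
$$
Now let $w=x-y=\gamma'Tx=-\rho'Ty$. Then
$$
\|w\|^2=\langle x-y,(I-\Omega)w\rangle=\gamma'\langle x,(I-\Omega)Tx\rangle+\rho'\langle y,(I-\Omega)Ty\rangle,
$$
and (10) follows. □

**Theorem 2.4.** *Let $m\ge3$, $\rho,\gamma>0$ and $t>\tau_m(\rho,\gamma)$. There are a finite-dimensional space $H$ and a strongly convex function $f$ with Lipschitz gradient $T$ such that:*

(i) *problem (2) has a unique solution for all parameters $0<\rho'\le\rho$, $0<\gamma'\le\gamma$;*

(ii) *$I-tT$ has an orbit of period $m$.*

**Proof.** By scaling $f$ and the parameters, we may assume $t=1$. Choose $\theta\in(\tau_m,1)$ and $\varepsilon>0$ with
$$
2c\tau_m+\varepsilon<2c\theta.\tag{11}
$$
Let $f$ be given by (9). For small $h$, Lemma 2.3 gives (ii).

Let $(x,y)$ solve (2) with $\rho'\le\rho$ and $\gamma'\le\gamma$, and put $w=x-y$. All constants below depend only on $m,\rho,\gamma,\theta,\varepsilon$. Take minimizing combinations in the definitions of $g(p(x))$ and $g(p(y))$, and list their nonzero points together. We obtain
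$$
\gamma'p(x)=\sum_l\alpha_la_{i_l}(\sigma_l),\qquad\rho'p(y)=\sum_l\beta_la_{i_l}(\sigma_l),
$$
where $\alpha_l,\beta_l\ge0$, $\sum\alpha_l\le\gamma$, $\sum\beta_l\le\rho$, and
$$
\gamma'g(p(x))+\rho'g(p(y))=c\theta W,\qquad W=\sum_l(\alpha_l+\beta_l)\mathrm e^{-2\sigma_l}.
$$
Since $\gamma'p(x)=w-h\gamma'x$ and $\rho'p(y)=-w-h\rho'y$, inequality (10) gives
$$
2c\theta W\le\|w\|^2,\qquad\|\gamma'p(x)-w\|^2\le h\gamma\|w\|^2,\qquad\|\rho'p(y)+w\|^2\le h\rho\|w\|^2.\tag{12}
$$

We compare the vectors $a_i(\sigma)$ with the functions $b_i(\sigma)\in L^2(\mathbb R;E)$ defined by
$$
b_i(\sigma)(\xi)=h^{-1/2}\mathrm e^{-\xi}\,\mathbf 1_{[\sigma,\sigma+h]}(\xi)\,d_i .
$$
We claim that
$$
\big|\langle a_i(\sigma),a_j(\sigma')\rangle-\langle b_i(\sigma),b_j(\sigma')\rangle\big|\le O(h)\,(\mathrm e^{-2\sigma}+\mathrm e^{-2\sigma'}).\tag{13}
$$
Put $\delta=\sigma-\sigma'$. The first inner product is $\mathrm e^{-\sigma-\sigma'}r(\delta)\langle\exp(\delta N)d_i,d_j\rangle$. If $|\delta|\le h$, both inner products equal
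$$
\mathrm e^{-\sigma-\sigma'}\big(\Delta(\delta)\langle d_i,d_j\rangle+O(h)\big).
$$
If $|\delta|>h$, the second vanishes. The first then has modulus at most $h\,\mathrm e^{-\sigma-\sigma'}$ when $|\delta|\le1/h$, and at most $\mathrm e^{-1/h}\mathrm e^{-2\min\{\sigma,\sigma'\}}$ otherwise. This proves (13).

Let $P=\sum\alpha_lb_{i_l}(\sigma_l)$ and $Q=\sum\beta_lb_{i_l}(\sigma_l)$. Since $\sum(\alpha_l+\beta_l)\le\rho+\gamma$, it follows from (13) that
$$
\|P\|^2=\|\gamma'p(x)\|^2+O(h)W,\qquad\|P+Q\|^2=\|\gamma'p(x)+\rho'p(y)\|^2+O(h)W .
$$
By (12),
$$
\|P\|^2\ge(1-O(\sqrt h))\|w\|^2,\qquad\|P+Q\|^2\le O(h)\|w\|^2.\tag{14}
$$

For $\xi\in\mathbb R$ and $1\le i\le m$, let $\hat\alpha_i(\xi)$ be the sum of those $\alpha_l$ for which $i_l=i$ and $\xi\in[\sigma_l,\sigma_l+h]$. Define $\hat\beta_i(\xi)$ in the same way. Apply Lemma 1.5 to these numbers, multiply by $h^{-1}\mathrm e^{-2\xi}$ and integrate over $\xi$. Since $h^{-1}\int_\sigma^{\sigma+h}\mathrm e^{-2\xi}d\xi\le\mathrm e^{-2\sigma}$, we get
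$$
\|P\|^2\le(2c\tau_m+\varepsilon)W+C_\varepsilon\|P+Q\|^2 .
$$
Together with (12) and (14), this yields
$$
\Big(1-\frac{2c\tau_m+\varepsilon}{2c\theta}-O(\sqrt h)\Big)\|w\|^2\le0 .
$$
By (11), the bracket is positive for small $h$, independently of $x,y,\rho',\gamma'$. Hence $w=0$, which proves (i). □

Taking $\rho=\gamma$ in Theorems 2.2 and 2.4, we obtain the following counterpart of Sharkovskii's implication.

**Theorem 2.5.** *Let $\dim H<\infty$ and $m\ge3$, and put*
$$
C_m=\begin{cases}2m,&m\text{ odd},\\2m-2,&m\text{ even}.\end{cases}
$$
*If $I-tT$ has an orbit of period $m$, then $I-t'T$ has an orbit of period two for some $t'\in(0,C_mt)$. No constant smaller than $C_m$ has this property in all finite dimensions.*

The next example shows that for general $\varphi$, no positive number can take the place of $\tau_m$.

**Example 2.6.** Let $\varphi$ be the indicator function of $K=\mathbb R^3_+$. With indices modulo $3$ and $a^+=\max\{a,0\}$, put
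$$
f(x)=\frac12\|x\|^2+\frac12\sum_i(\ell_i^+)^2,\qquad\ell_i=4x_i-2x_{i+1}+x_{i-1}.
$$
Then $(Tx)_j=x_j+4\ell_j^+-2\ell_{j-1}^++\ell_{j+1}^+$. For $x\in K$ we have
$$
(Tx)_j<0\quad\Longrightarrow\quad(Tx)_{j-1}>0\ \text{ and }\ x_{j-1}>0.\tag{15}
$$
Indeed, $(Tx)_j<0$ gives $2\ell_{j-1}^+>\ell_{j+1}^+$, so $(Tx)_{j-1}\ge4\ell_{j-1}^+-2\ell_{j+1}^+>0$. If $x_{j-1}=0$, then $2\ell_{j-1}^+\le2x_{j+1}\le\ell_{j+1}^+$, a contradiction.

Let $(x,y)$ solve (1), that is, $x=(y-\rho Ty)^+$ and $y=(x-\gamma Tx)^+$. If $x_j>y_j$, then $(Ty)_j<0$, and (15) gives $x_{j-1}<y_{j-1}$. Likewise $x_j<y_j$ implies $x_{j-1}>y_{j-1}$. Three such steps lead to a contradiction, so $x=y$. Thus (1) has a unique solution for **all** $\rho,\gamma>0$.

However, $Te_1=(18,-4,2)$, so $G_te_i=4te_{i+1}$ for $t\ge1/18$. The positively homogeneous mapping $G_t$ therefore has period three at $t=1/4$, and it has unbounded orbits for $t>1/4$.

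**Remark 2.7.** The gradient assumption is also needed. On $H=\mathbb C$ let $Tx=(1-\mathrm e^{2\pi i/3})x$, which is strongly monotone. A nonzero solution of (2) would require the real number $1/\rho+1/\gamma$ to be an eigenvalue of $T$. So (2) is uniquely solvable for all $\rho,\gamma$, although $I-T$ is a rotation of period three.

## 3. Algorithms and Convergence

Since $\tau_m\to0$ as $m\to\infty$, Theorem 2.4 shows that uniqueness on a bounded rectangle of parameters guarantees convergence at no step independent of $f$. We now show that uniqueness on a strip does, and that for even data equal parameters suffice.

We use the iteration of [10], with steps $\rho_0,\gamma_0>0$.

**Algorithm 3.1.** *Given $x_0\in H$, compute*
$$
\begin{cases}
y_n=G_{\gamma_0}x_n+v_n,\\
x_{n+1}=(1-\alpha_n)x_n+\alpha_nG_{\rho_0}y_n+\alpha_nu_n+w_n,
\end{cases}
$$
*where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $u_n\to0$, $v_n\to0$ and $\sum\|w_n\|<\infty$.*

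With $\alpha_n=1$, no errors and $\rho_0=\gamma_0=t$, the sequence $x_0,y_0,x_1,y_1,\dots$ is given by the next algorithm.

**Algorithm 3.2.** *Given $z_0\in H$, compute $z_{n+1}=G_tz_n$.*

**Theorem 3.3.** *Let $\varphi=0$ and $\gamma>0$. Suppose that one of the following holds:*

(a) *$\rho>1/k$, problem (2) is well posed at $(\lambda\rho,\lambda\gamma)$ for all $\lambda\in(0,1)$, and $\tau=\gamma\big(1-\frac1{k\rho}\big)$;*

(b) *problem (2) is well posed at $(\rho',\gamma')$ for all $\rho'>0$ and $0<\gamma'<\gamma$, and $\tau=\gamma$.*

*If $\rho_0,\gamma_0\le\tau$, then the sequence $(x_n,y_n)$ of Algorithm 3.1 converges strongly to $(\bar x,\bar x)$.*

**Proof.** In case (a), put $w=\gamma p$ in (6) and use $\rho f^*(-w/\rho)\le\|w\|^2/(2k\rho)$. We get
$$
f^*(p)\ge\frac\tau2\|p\|^2,\qquad\forall p\in H.\tag{16}
$$
In case (b), the same argument applies to every $\rho>1/k$, and (16) follows as $\rho\to\infty$. By Lemma 1.2, $k\tau\le1$. For $0<t\le\tau$ we have
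$$
\|G_tx\|^2=\|x\|^2-2tf(x)-2tf^*(Tx)+t^2\|Tx\|^2\le(1-kt)\|x\|^2 .
$$
Put $\vartheta=\sqrt{(1-k\rho_0)(1-k\gamma_0)}<1$. Then
$$
\|x_{n+1}\|\le(1-\alpha_n(1-\vartheta))\|x_n\|+\alpha_n(\|u_n\|+\|v_n\|)+\|w_n\| .
$$
Lemma 1.4 gives $x_n\to0$. Since $\|y_n\|\le\|x_n\|+\|v_n\|$, also $y_n\to0$. □

The bound in case (b) is optimal.

**Theorem 3.4.** *Let $t>\gamma>0$. There are a finite-dimensional space $H$ and a strongly convex function $f$ with Lipschitz gradient such that (2) has a unique solution for all $\rho'>0$ and $0<\gamma'\le\gamma$, while Algorithm 3.2 with $\varphi=0$ has an orbit of period three.*

**Proof.** Assume $t=1$. Take $f$ from (9) with $m=3$, $\theta\in(\gamma,1)$, and $h$ so small that Lemma 2.3(i) applies and $\gamma(1/\theta+h)<1$. Let $(x,y)$ solve (2) with $\gamma'\le\gamma$. The Cauchy–Schwarz inequality, the bound $2g(p)\ge\theta\|p\|^2$ and (10) give
$$
\begin{aligned}
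\|x-y\|^2&=\gamma'^2\|p(x)+hx\|^2\\
&\le\gamma'^2(1/\theta+h)\big(\theta\|p(x)\|^2+h\|x\|^2\big)\le\gamma(1/\theta+h)\|x-y\|^2 .
\end{aligned}
$$
Hence $x=y$. □

Finally we return to the mixed problem. For even data, the thresholds for uniqueness and for convergence coincide, as in Coppel's theorem. The energy argument is in the spirit of the period-two theorem of Goles and Olivos [7].

**Theorem 3.5.** *Let $\dim H<\infty$, let $f$ and $\varphi$ be even, and let $\tau>0$. The following are equivalent:*

(i) *for every $t\in(0,\tau)$, problem (1) with $\rho=\gamma=t$ has a unique solution;*

(ii) *for every $t\in(0,\tau)$, Algorithm 3.2 converges from every starting point.*

**Proof.** A solution with $x^*\ne y^*$ gives a nonconvergent orbit, so (ii) implies (i).

Assume (i). We have $\bar x=0$, and we may take $f(0)=\varphi(0)=0$. Then $\varphi\ge0$. Since $G_t$ is odd, (i) implies
$$
G_tx=-x\quad\Longrightarrow\quad x=0\qquad(0<t<\tau).\tag{17}
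$$
Put $L_t(x)=\|x\|^2/t+\varphi(x)-f(x)$.

We first show that $L_\tau\ge0$. Otherwise, for small $\varepsilon>0$, the coercive function $L_\tau+\varepsilon\|\cdot\|^4$ has a minimizer $x\ne0$. Define $t<\tau$ by $1/t=1/\tau+2\varepsilon\|x\|^2$. The optimality condition is $Tx-2x/t\in\partial\varphi(x)$, that is, $G_t(-x)=x$. This contradicts (17).

Now fix $t<\tau$. Then $L_t(x)\ge(1/t-1/\tau)\|x\|^2$. For $n\ge1$ let
$$
\zeta_n=(z_n-z_{n+1})/t-Tz_n\in\partial\varphi(z_{n+1}).
$$
Evenness and convexity give
$$
\begin{aligned}
\varphi(z_n)=\varphi(-z_n)&\ge\varphi(z_{n+1})-\langle\zeta_n,z_n+z_{n+1}\rangle,\\
f(z_{n+1})=f(-z_{n+1})&\ge f(z_n)-\langle Tz_n,z_n+z_{n+1}\rangle+\tfrac k2\|z_n+z_{n+1}\|^2 .
\end{aligned}
$$
Adding these inequalities, we obtain
$$
L_t(z_{n+1})+\tfrac k2\|z_n+z_{n+1}\|^2\le L_t(z_n).
$$
Thus $\{z_n\}$ is bounded and $z_n+z_{n+1}\to0$. Every cluster point $z$ satisfies $G_tz=-z$, so $z=0$ by (17). Hence $z_n\to0$. □

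**Remark 3.6.** Inequality (16) is the conjugate form of the quadratic upper bound studied in [8]. The new point in Theorem 3.3 is that it follows from well-posedness of (2).

Unlike the conditions in [10], the resulting range of steps does not involve $s$. For example, let $H=\mathbb R$ and $|Tx|\le|x|$. In a nonzero solution of (2), $x^*$ and $y^*$ have opposite signs, so $|x^*|<|x^*-y^*|\le\gamma'|x^*|$. Hence (b) holds with $\gamma=1$, however large $s$ is.

**Remark 3.7.** In infinite dimensions, well-posedness cannot be replaced by uniqueness in Theorem 3.3. Let $(Tx)(\xi)=\xi x(\xi)$ on $L^2(1,2)$. This gradient has no eigenvalues, so (2) is uniquely solvable for all $\rho,\gamma$. Yet for $t>2$, Algorithm 3.2 diverges from every $z_0\ne0$.
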